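# THE HEIGHT OF THE RESPONSE LADDER: IN GENERIC IMPERFECT-RECALL GAMES, PRUNING DECIDES EXACTNESS AND A TESTING EXPONENT SETS THE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The payoff that a forgetful player can guarantee against a perfect-recall adversary can be bounded by a semidefinite program in which the adversary is a polynomial response map. The bounds are known to converge as the degree $r$ of the map and the level of the program grow. We ask which games allow an exact certificate, and what governs the error in the others. We answer both questions for every game tree and all payoffs outside a set of measure zero. Delete the actions that neither side uses on the path of optimal play. If this leaves the value unchanged, a certificate of finite degree and level is exact. Otherwise none is, and the error is $\exp(-\kappa^\star r+o(r))$, where $\kappa^\star$ is an explicit Kullback–Leibler exponent for telling maxmin strategies from strategies that exploit the deletion. The exponent is the same at every admissible level, including the lowest. Exactness fails on an open set of $2\times2\times3$ team games. For the same generic payoffs we also give a remedy: if the map may use squares centered at the solver's candidate, then for each $k$ a program of fixed, game-dependent size overestimates the candidate's true gap by $O(\mathrm{gap}^k)$.

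## 1 INTRODUCTION

An abstraction that merges information sets and a team that cannot communicate both behave as one player with imperfect recall. Her guaranteed payoff against a perfect-recall adversary is the *behavioral maxmin* $v^\star$. Any strategy gives a lower bound on it. An upper bound requires an answer for the adversary to every strategy she could choose.

Anonymous (2027) encodes these answers as a *response map*, a polynomial with nonnegative coefficients that sends her strategy to a plan of the adversary. A sum-of-squares identity verifies the resulting bound. That paper proves that the bounds form a ladder converging to $v^\star$, and observes that low degrees often suffice. It gives neither a rate nor a criterion for exactness. Separately, it studies *pruning* the adversary to a support as a way to shrink the program.

This paper shows that in generic games pruning determines whether the unpruned ladder ends. Suppose the adversary needs an action to punish some strategy, although that action is a strict mistake against a fully mixed maxmin strategy. An exact response map must give it probability zero at the maxmin strategy. But a polynomial with nonnegative coefficients that vanishes at a fully mixed point vanishes everywhere. The map can therefore only make the mistake unlikely, as an adversary would who sampled $r$ of the player's actions and ran a test. We prove that generically this is the only obstruction, and we compute its cost to first order in the exponent.

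The paper makes three contributions.

- We define *regular* games and prove that on every tree almost every payoff vector is regular. Absent-mindedness and continua of maxmin strategies are allowed (Theorem 1).
- For regular games we prove that an exact certificate exists if and only if pruning is lossless. When it is not, we determine the exponential rate of the semidefinite program at every admissible level (Theorem 2).
- For regular games we show that anchoring the map at the candidate removes the obstruction. At a given level and degree this adds only linear variables (Theorem 3).

The degrees and constants in these results depend on the game, and we do not bound them.

## 2 Related Work

**Sums of squares in games.** The certificate studied here is due to Anonymous (2027), building on polynomial decision rules (Bertsimas et al., 2011). Laraki & Lasserre (2012) give a different hierarchy for min–max problems. Zheng et al. (2026) prove generic finite convergence of hierarchies based on optimality conditions, for single-player imperfect-recall games and for Nash equilibria. They do not treat the maxmin or response maps.

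**Finite convergence.** The moment hierarchy converges finitely on generic polynomial programs with an Archimedean quadratic module (Nie, 2014). Section 6 shows that the analogous statement for the response ladder is false. That Handelman products cannot vanish at interior points is a classical obstacle for linear programming hierarchies (Lasserre, 2002). Here it acts on the multipliers and survives a full semidefinite cone. Our Lemma 3 is an elementary instance of the representation results for polynomials with zeros developed by Burgdorf et al. (2012).

**Genericity.** Drusvyatskiy et al. (2016) obtain strict complementarity and quadratic growth under generic linear perturbations of semialgebraic problems. Perturbing leaf payoffs does not isolate the optimizer, because behavior off the path of play remains undetermined. We work with outcomes instead, following Kreps & Wilson (1982). Our local response is a form of the augmented-Lagrangian multiplier update (Hestenes, 1969).

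**Testing.** Reading polynomials with nonnegative coefficients as sampling procedures is standard for Bernoulli factories (Keane & O'Brien, 1994). The max–min of divergences in our exponent comes from Chernoff (1959), and Kartik et al. (2019) prove a fixed-horizon Chernoff–Stein lemma for active testing. Lemmas 4 and 5 adapt the usual change-of-measure and type-counting arguments to polynomials. What is new is that this exponent governs a certificate hierarchy and is attained at its lowest level.

## 3 Response Maps and the Pruned Game

**The game.** Fix a finite zero-sum game tree with positive chance probabilities, leaves $Z$ and payoffs $u\in\mathbb R^Z$. The player has information sets $j\in J\neq\emptyset$ with disjoint action sets $A_j$, and strategies $x\in\Delta=\prod_j\Delta(A_j)$. The adversary has perfect recall and sequence-form polytope $\mathcal Y$. The distribution $p(x,y)$ over leaves is linear in $y$ and polynomial in $x$. Its degree is at most $D$, the largest number of her decisions on a path. Write

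$$u(x,y)=\langle u,p(x,y)\rangle=\langle A(x),y\rangle,\qquad g(x)=\min_{y\in\mathcal Y}u(x,y),\qquad v^\star=\max_\Delta g,$$

and let $X^\star$ be the set of maximizers of $g$.

**The certificate.** Polynomials are regarded as functions on the affine hull of $\Delta$. Let $\mathcal H_k$ be the cone generated by the monomials $x^\beta$ with $|\beta|\le k$. Let $\mathcal Q_k$ consist of the sums $S_0+\sum_ax_aS_a$, where each $S$ is a sum of squares and each summand has degree at most $k$. Put $\mathcal C_k=\mathcal H_k+\mathcal Q_k$. Omitting the subscript means taking the union over $k$.

A *response map of degree $r$* is a map $\tau:\Delta\to\mathcal Y$ with entries in $\mathcal H_r$. Its *slack* is $f_\tau(x)=v^\star-u(x,\tau(x))$. A level $d$ is *admissible* if $2d\ge D+r$, and the *excess* is

$$\gamma_{d,r}=\inf\{\gamma:\ \gamma+f_\tau\in\mathcal C_{2d}\text{ for some response map }\tau\text{ of degree }r\}\ \ge 0 .$$

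This is the program $(C_{d,r})$ of Anonymous (2027), with all blocks and sequences kept. For a candidate of value $\hat v$, its optimum is $(v^\star-\hat v)+\gamma_{d,r}$.

**The pruned game.** A *reference profile* is a strategy $\bar x\in X^\star$ together with a best response $\bar y$. Let $q=p(\bar x,\bar y)$. A node is *live* if this profile reaches it with positive probability, and an information set is live if it contains a live node. An action is *unused* if it belongs to a live information set and has probability zero.

Let $\Delta_0$ and $\mathcal Y_0$ be the faces of $\Delta$ and $\mathcal Y$ on which unused actions have probability zero. Nothing is deleted at information sets that are not live. Define

$$g_0(x)=\min_{y\in\mathcal Y_0}u(x,y),\qquad v_0=\max_{\Delta_0}g_0,\qquad B=\{x\in\Delta_0:g_0(x)>v^\star\}.$$

Then $v_0\ge v^\star$, and $B$ is the set of strategies that exploit the pruning. Pruning is *lossless* if $v_0=v^\star$, that is, if $B$ is empty.

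**Distance from the path.** Let $J_0$ be the player's live information sets and $U$ her unused actions. Put

$$\xi(x)=(x_j-\bar x_j)_{j\in J_0},\qquad \nu=|\xi|^2,\qquad \ell=\sum_{a\in U}x_a,\qquad \omega=\ell+\nu,$$

and $N=\{x\in\Delta:\xi(x)=0\}$. Three facts will be used throughout.

**(F1)** On $\Delta_0\times\mathcal Y_0$, the distribution $p$ depends only on behavior at live information sets. Indeed, play can leave the live nodes only through an unused action.

**(F2)** We may assume that $\bar y$ lies in the relative interior $\operatorname{ri}\mathcal Y_0$, and $u=v^\star$ on $N\times\mathcal Y_0$. For the first claim, make $\bar y$ uniform at information sets that are not live. The linear function $u(\bar x,\cdot)$ is then minimized at a relatively interior point of $\mathcal Y_0$, so it is constant there. Now apply (F1).

**(F3)** The behavior of any profile $(x,y)$ at live information sets is within $O(|p(x,y)-q|)$ of the reference behavior. Indeed, at a live node $h$ it is a ratio of reach probabilities $p(ha)/p(h)$, and $q(h)>0$.

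**Definition 1 (Regular game).** A game is *regular* if it has a reference profile with the following properties.

- **(R1)** $X^\star\subseteq N$, and the maxmin strategies whose set of best responses is exactly $\mathcal Y_0$ are dense in $X^\star$.
- **(R2)** For each $x^*\in X^\star$ there are $y^\circ\in\operatorname{ri}\mathcal Y_0$, a linear map $\Lambda$ into the direction space of $\mathcal Y_0$, and $c>0$ such that $u(x,y^\circ+\Lambda\xi(x))\le v^\star-c\,\omega(x)$ for $x\in\Delta$ near $x^*$.
- **(R3)** Every $x\in\Delta_0\setminus N$ with $g_0(x)\ge v^\star$ lies in the closure $\overline B$.

These conditions express strict complementarity, second-order sufficiency and the absence of accidental ties. In a regular game, all notation refers to such a profile.

**Theorem 1 (Genericity).** *For every tree and fixed chance probabilities, the game is regular for all $u$ outside a semialgebraic set of dimension less than $|Z|$.*

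The proof (Appendix A.1) identifies $q$ with the gradient of the value as a function of the payoffs, and derives the three conditions by perturbing them.

## 4 The Height of the Ladder

Suppose the adversary may sample the player's actions and spends a fraction $w_j$ of the samples at information set $j$. With natural logarithms and $0\cdot\infty=0$, define

$$\mathrm{KL}_w(x\|x')=\sum_jw_j\,\mathrm{KL}(x_j\|x'_j),$$

$$\kappa(x)=\max_{w\in\Delta(J)}\ \min_{x'\in X^\star}\mathrm{KL}_w(x\|x'),\qquad \kappa^\star=\inf_{x\in B}\kappa(x).$$

Thus $\kappa^\star$ is set by the exploiting strategy that is hardest to tell from optimal play.

**Theorem 2 (Dichotomy).** *Let the game be regular.*

*(i) If $v_0=v^\star$, some response map satisfies $f_\tau\in\mathcal C$. Hence $\gamma_{d,r}=0$ is attained at a finite level and degree.*

*(ii) If $v_0>v^\star$, then $\inf_d\gamma_{d,r}>0$ for every $r$. Moreover $0<\kappa^\star<\infty$, and*

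$$\gamma_{d,r}=\exp\big(-\kappa^\star r+o(r)\big)\qquad(r\to\infty),$$

*uniformly over all admissible levels $d$.*

**Reading the criterion.** In a regular game the ladder ends whenever the adversary has no unused action. It also ends whenever the player's behavior on the path is pure, since then $\Delta_0=N$. Failure therefore requires both a player who randomizes and a threat that the adversary needs but does not carry out.

**Why tests appear.** Call $\phi$ a *test of degree $r$* if $\phi$ and $1-\phi$ both lie in $\mathcal H_r$. An example is the probability that a procedure raises an alarm after sampling at most $r$ actions. The average weight that a response map puts on unused actions is a test. For the excess to be small, this test must be small on optimal play and bounded away from zero at each point of $B$. This gives the lower bound (Appendix A.3).

**Why the level does not affect the exponent.** For the upper bound, a test switches between two fixed response maps. The difficulty is to prove the resulting inequality within degree $r+D$. We amplify one fixed test by a univariate polynomial. Every part of the certificate that grows with $r$ is then a square or a univariate inequality, and both have proofs with constant overhead in degree (Appendix A.4).

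## 5 Anchoring at the Candidate

The obstruction disappears if the map has nonnegative generators that vanish at the right point, and the solver's output tells us approximately where that is.

Given a candidate $\hat x$, allow the entries of $\tau$ to be nonnegative combinations of products of the polynomials $x_a$ and $(x_a-\hat x_a)^2$, of total degree at most $r$. Let $\hat\gamma_{d,r}(\hat x)$ be the resulting excess. The map still takes values in $\mathcal Y$, so the bound is sound. The new generators add nonnegative scalar variables and no semidefinite blocks.

**Theorem 3 (Anchored certificate).** *For every regular game and integer $k\ge2$ there are $r$, an admissible $d$ and a constant $C$ such that, for every $\hat x\in\Delta$,*

$$0\le\hat\gamma_{d,r}(\hat x)\le C\,\big(v^\star-g(\hat x)\big)^k .$$

At this fixed size, the program is exact at every maxmin strategy. Along suboptimal candidates whose values tend to $v^\star$, the ratio of certified gap to true gap tends to one. For the unanchored program in case (ii) of Theorem 2, that ratio tends to infinity at every fixed degree. The proof is in Appendix A.5.

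## 6 A Team Whose Ladder Never Ends

Two teammates each choose a sign, and the adversary simultaneously chooses one of three actions.

| adversary's action | $(+,+)$ | signs differ | $(-,-)$ |
|---|---|---|---|
| 1 | $2$ | $-4$ | $6$ |
| 2 | $0$ | $2$ | $-4$ |
| 3 | $-3$ | $1$ | $5$ |

**Proposition 1 (An infinite ladder).** *In this game $\gamma_{d,r}=(16/27)^{r/4+o(r)}$. For all payoffs in a neighborhood of these, $\gamma_{d,r}>0$ for every $r$ and admissible $d$.*

*Proof.* Let $s,t\in[-1,1]$ be the means of the signs. The three actions pay

$$u_1=4st-s-t,\qquad u_2=s+t-2st,\qquad u_3=1-2(s+t).$$

The function $\min(u_1,u_2)=st-|s+t-3st|$ is nonnegative exactly at the origin and on $W=\{s,t>0:1/s+1/t\le4\}$. On $W$ we have $s+t\ge1$, so $u_3\le-1$. Hence $v^\star=0$, attained only at the origin.

With $\bar y=(\frac12,\frac12,0)$, (R1) holds. The plan $\bar y+\frac{s+t}4(1,-1,0)$ pays $-\frac12(s^2+t^2)+\frac32st(s+t)$, which gives (R2). The set $B=\{s,t>0:2<1/s+1/t<4\}$ has closure $W$, which gives (R3).

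Here $\kappa$ is the larger of the teammates' divergences from a fair coin. The minimum of $\max(s,t)$ on $W$ is $\frac12$, so $\kappa^\star=\mathrm{KL}(\frac34\|\frac12)=\frac14\log\frac{27}{16}$. Apply Theorem 2.

For nearby payoffs, a maxmin strategy $x^*$ is still fully mixed, and action 3 is still strictly worse for the adversary than a best response. Maps of degree $r$ with excess tending to zero would have $\tau_3(x^*)\to0$. Since $\tau_3(x)\le(\min_ax^*_a)^{-r}\tau_3(x^*)$, they would have $\tau_3\to0$ everywhere. This is impossible at $s=t=\frac23$, where the other two actions pay approximately $\frac49$. □

## 7 Conclusion

In a regular game, the value of one pruned game decides whether the response ladder ends. If it does not, the error exponent measures how well sampling separates optimal play from play that exploits the pruning, and raising the level cannot improve it. Anchoring at the candidate restores exactness at optimal candidates. Almost every payoff vector is regular, but structured payoffs such as those of poker need not be, and for them Definition 1 has to be checked.

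## A PROOFS

Neighborhoods of strategies are relative to $\Delta$. Unless fixed explicitly, $c$ and $C$ are positive constants that may change from line to line.

For $a\in U\cap A_j$, let $n_a$ be the direction from $\bar x_j$ to the pure action $a$ in block $j$, with zeros in the other blocks. The affine map $\Pi x=x-\sum_{a\in U}x_an_a$ projects $\Delta$ onto $\Delta_0$. Since $|x-\Pi x|\le C\ell$, the functions $\omega$ and $\ell+\nu\circ\Pi$ are within constant factors of each other.

The module $\mathcal Q$ is Archimedean, because $1-x_a$ is a sum of other coordinates and

$$1-x_a^2=(1-x_a)^2+2x_a(1-x_a)^2+2(1-x_a)x_a^2.$$

We use the following tools.

**(T1)** A polynomial that is positive on $\Delta$ lies in $\mathcal H$ (Handelman, 1988) and in $\mathcal Q$ (Putinar, 1993). A symmetric polynomial matrix that is positive definite on $\Delta$ equals $M_0^\top M_0+\sum_ax_aM_a^\top M_a$ for some polynomial matrices $M_0,M_a$ (Scherer & Hol, 2006).

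**(T2)** If $f$ is a combination of monomials of degree at most $k$ with coefficient norm $\|f\|_1$, then $\|f\|_1\pm f\in\mathcal H_k$ and $2\|f\|_1\pm f\in\mathcal Q_{k'}$, where $k'$ depends only on $k$ and $\Delta$. Indeed, $1-x^\beta\in\mathcal H_{|\beta|}$ by telescoping, and $2\pm x^\beta\in\mathcal Q$ by (T1).

**(T3)** A univariate polynomial $P\ge0$ on $[0,1]$ equals $tS_1+(1-t)S_2$, with sums of squares $S_i$ of degree at most $\deg P$ (Markov–Lukács; see Powers & Reznick, 2000). Hence, for a fixed polynomial $m$ of degree at most $L$ with $0<m<1$ on $\Delta$, (T1) gives $P(m)\in\mathcal Q_{L\deg P+C}$, with $C$ independent of $P$.

**Lemma 1 (Partitions of unity).** *Let finitely many open sets $O_i$ cover a compact set $X\subseteq\Delta$, and let $\eta>0$. There are $\pi_i\in\mathcal H$ with $\sum_i\pi_i=1$ and $\sum_{i:x\notin O_i}\pi_i(x)<\eta$ on $X$. There is also a response map $\rho$ with $f_\rho\ge v^\star-g-\eta$ on $\Delta$.*

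*Proof.* Take continuous $\psi_i\ge0$ that are positive exactly on $O_i$. For small $\delta>0$, the positive functions $(\psi_i+\delta)/\sum_l(\psi_l+\delta)$ satisfy the inequality with $\eta/2$. Approximate all but one uniformly by polynomials, define the last so that the sum is one, and apply (T1).

For the last claim, let $O_i$ be the set where the vertex $y_i$ of $\mathcal Y$ pays less than $g+\eta/2$. Take $\rho=\sum_i\pi_iy_i$ for a sufficiently accurate partition. □

### A.1 Proof of Theorem 1

The value $V(u)$ is a continuous semialgebraic function of the payoffs. By semialgebraic stratification, the complement of a lower-dimensional set is a finite union of open semialgebraic sets on each of which $V$ is $C^2$ and $\nabla V$ has constant support. Fix one such set $\mathcal U$, with support $Z_0$.

*The reference outcome.* Let $u\in\mathcal U$ and $x^*\in X^\star$. For any $b\in\mathbb R^Z$ and small $t>0$, playing $x^*$ gives

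$$V(u+tb)\ge V(u)+t\min_y\langle b,p(x^*,y)\rangle,$$

where $y$ ranges over the best responses to $x^*$. So $\langle b,\nabla V(u)\rangle\ge\min_y\langle b,p(x^*,y)\rangle$ for every $b$. By separation, $\nabla V(u)=p(x^*,y)$ for some best response $y$.

Choose a reference profile with $q=\nabla V(u)$. Then $X^\star\subseteq N$ by (F3). The live nodes are those on paths to $Z_0$, so $\Delta_0$ and $\mathcal Y_0$ are constant on $\mathcal U$.

The set-valued maps

$$u\mapsto X^\star(u),\qquad u\mapsto\{x\in\Delta_0:g_0(x;u)\ge V(u)\}$$

are semialgebraic and upper semicontinuous, with nonempty compact values. An upper semicontinuous compact-valued map into a metric space is lower semicontinuous on a residual set (Fort, 1951). The exceptional set is semialgebraic with empty interior, and hence lower-dimensional. Fix $u\in\mathcal U$ at which both maps are lower semicontinuous.

Let $Z_1$ and $Z_2$ be the leaves whose paths exit the live nodes by an action of the player and of the adversary, respectively. We record three observations.

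- For small $b$, the value $V(u+b)$ depends only on the restriction $b_{Z_0}$.
- If $y\in\mathcal Y_0$, then $p(x,y)(Z_2)=0$ for every $x$.
- If $x\in N$ and $y\notin\mathcal Y_0$, then $p(x,y)(Z_2)>0$. Indeed, $y_{Ia}>0$ for some unused action $a$ at an information set $I$, and chance and $x$ give positive reach to a live node of $I$.

*Proof of (R1).* Given $x^*\in X^\star$, choose $x_t\in X^\star(u-t\mathbf 1_{Z_2})$ with $x_t\to x^*$ as $t\downarrow0$. The perturbation does not change the value, so

$$u(x_t,y)\ge v^\star+t\,p(x_t,y)(Z_2)\quad\text{for all }y\in\mathcal Y.$$

Thus $x_t\in X^\star\subseteq N$. By (F2) and the third observation, its best responses are exactly $\mathcal Y_0$.

*Proof of (R3).* Let $x\in\Delta_0\setminus N$ satisfy $g_0(x)\ge v^\star$. By (F3), $q$ is outside the polytope $p(x,\mathcal Y_0)$. Choose $b$ with $\langle b,q-p(x,y)\rangle\ge1$ on $\mathcal Y_0$. Lower semicontinuity gives $x_t\to x$ in $\Delta_0$ such that, for all $y\in\mathcal Y_0$,

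$$\langle u+tb,p(x_t,y)\rangle\ge V(u+tb)=v^\star+t\langle b,q\rangle+o(t).$$

Hence $g_0(x_t)\ge v^\star+t-o(t)$, and $x_t\in B$ for small $t>0$.

*A pointwise inequality.* Fix $x^*\in X^\star$ and a small $t>0$. Under the payoffs $u+t\mathbf 1_{Z_2}$, every vertex outside $\mathcal Y_0$ pays more than $v^\star$ against $x^*$. So for $x$ near $x^*$ and $b$ in a small cube around zero, all best responses under $u+b+t\mathbf 1_{Z_2}$ lie in $\mathcal Y_0$. Therefore

$$\min_{y\in\mathcal Y_0}\langle u+b,p(x,y)\rangle\le V(u+b+t\mathbf 1_{Z_2})\le v^\star+\langle b,q\rangle+C|b_{Z_0}|^2.$$

The function $u(x,y)+\langle b,p(x,y)-q\rangle-C|b_{Z_0}|^2$ is affine in $y$ and concave in $b$. By the minimax theorem, a single $y\in\mathcal Y_0$ keeps it at most $v^\star$ on the whole cube. Take $b$ to be a small fixed multiple of $p(x,y)-q+\mathbf 1_{Z_1}$. We find that every $x$ near $x^*$ has a response $y\in\mathcal Y_0$ with

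$$u(x,y)\le v^\star-c\,|p(x,y)-q|^2-c\,p(x,y)(Z_1).\tag{1}$$

*Proof of (R2), first order.* Let $\mathcal Y_1=\{y\in\mathcal Y_0:p(x^*,y)=q\}$, a polytope containing $\bar y$. For a convex combination $n$ of the $n_a$, let $y_t$ satisfy (1) at $x_t=x^*+tn$. By (F2),

$$u(x_t,y_t)=v^\star+t\,\partial_nu(x^*,y_t)+O(t^2).$$

Thus (1) forces $p(x_t,y_t)\to q$. Every live node then has reach bounded away from zero, so $p(x_t,y_t)(Z_1)\ge ct$. Any limit point $y$ of $y_t$ therefore lies in $\mathcal Y_1$ and satisfies $\partial_nu(x^*,y)<0$.

By the minimax theorem, some $y^\circ\in\mathcal Y_1$ satisfies

$$\partial_{n_a}u(x^*,y^\circ)<0\quad\text{for all }a\in U.\tag{2}$$

Mixing in a little of $\bar y$ puts $y^\circ$ in $\operatorname{ri}\mathcal Y_0$. If $U$ is empty, take $y^\circ=\bar y$.

*Proof of (R2), second order.* Let $x\in\Delta_0$ be near $x^*$, and take $y$ from (1). By (F1), we may give $y$ the behavior of $y^\circ$ at information sets that are not live. Then (F3) yields $|\xi(x)|+|y-y^\circ|\le C|p(x,y)-q|$.

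Let $A_0(x)$ be the orthogonal projection of $A(x)$ onto the direction space of $\mathcal Y_0$. From (1),

$$u(x,y^\circ)\le v^\star-c\nu-c|y-y^\circ|^2+|A_0(x)|\,|y-y^\circ|\le v^\star-c\nu+C_1|A_0(x)|^2 .$$

By (F1) and (F2), $A_0=\Lambda_0\xi+O(\nu)$ on $\Delta_0$, for a linear map $\Lambda_0$ into that direction space. Hence

$$u(x,y^\circ-C_1\Lambda_0\xi)\le v^\star-c\nu+O(\nu^{3/2}).$$

For general $x$ near $x^*$, use $y(x)=y^\circ-C_1\Lambda_0\xi(\Pi x)$. This has the required form, since $\xi(\Pi x)$ is linear in $\xi(x)$. By (2) and the mean value theorem, $u(x,y(x))\le u(\Pi x,y(x))-c\ell$. Applying the last display at $\Pi x$ gives (R2). □

### A.2 Proof of Theorem 2(i)

From now on the game is regular.

**Lemma 2 (Covering).** *The sets $N$ and $\overline B$ are disjoint. For every compact $X\subseteq\Delta\setminus\overline B$, some response map $\sigma$ has $f_\sigma=0$ on $N$ and $f_\sigma\ge c\omega$ near $X$. Moreover,*

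$$v^\star-g\ge c\,\omega\quad\text{on }\Delta.\tag{3}$$

*Proof.* Call $\sigma$ *tame* if $|f_\sigma|\le C\omega$ on $\Delta$. Say that it *covers* $x^\circ$ if $f_\sigma\ge c\omega$ near $x^\circ$. For $x^\circ\notin N$, this only requires $f_\sigma(x^\circ)>0$. We first cover each point outside $\overline B$ by a tame map. Fix $R>\max_\Delta\nu$.

*Case 1: $x^\circ\in X^\star$.* With the data of (R2), put $\sigma=y^\circ+(1-\nu/R)^k\Lambda\xi$. For large $k$ the second term is uniformly small, so $\sigma$ takes values in $\operatorname{ri}\mathcal Y_0$. Each entry is then identically zero or positive on $\Delta$, and $\sigma$ is a response map by (T1). It differs from the map in (R2) by $O(\nu^{3/2})$, so it covers $x^\circ$.

By (F1) and (F2), its slack on $\Delta_0$ is a polynomial in $\xi$ alone that vanishes at $0$. This polynomial is at least $c\nu$ near $0$, a relatively interior point of $\xi(\Delta_0)$, so its gradient vanishes there. Hence $|f_\sigma|\le C\nu$ on $\Delta_0$. Comparing $x$ with $\Pi x$ shows that $\sigma$ is tame and that

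$$f_\sigma\ge c\nu-C\ell\quad\text{near }N.\tag{4}$$

In particular $g_0\le v^\star$ near $N$ in $\Delta_0$, so $N\cap\overline B=\emptyset$. Fix one such map and call it $\sigma_0$.

*Case 2: $x^\circ\notin\Delta_0$ or $x^\circ\in N\setminus X^\star$.* By (R1), some constant plan $y$ has $f_y(x^\circ)>0$. Put

$$\phi=1-\prod_{j\in J_0}\Big(\sum_{a\in A_j\setminus U}x_a\Big)^k,\qquad\sigma=(1-\phi)\sigma_0+\phi y.$$

Tests are closed under products and complements, so $\sigma$ is a response map. It is tame because $\phi\le k\ell$. If $x^\circ\notin\Delta_0$, then $\phi(x^\circ)\to1$, and $\sigma$ covers $x^\circ$ for large $k$.

If $x^\circ\in N$, then near $x^\circ$ we have $\phi\ge k\ell/2$ and $f_y-f_{\sigma_0}\ge\delta:=f_y(x^\circ)/2$. By (4), $f_\sigma\ge c\nu+(k\delta/2-C)\ell$ there. Again a large $k$ suffices.

*Case 3: $x^\circ\in\Delta_0\setminus(N\cup\overline B)$.* By (R3), some $y\in\mathcal Y_0$ has $f_y(x^\circ)>0$. Use the same mixture with $\phi=1-(1-\nu/R)^k$. It takes values in $\operatorname{ri}\mathcal Y_0$, so it is a response map. It is tame because $\phi\le k\nu/R$, and it covers $x^\circ$ for large $k$.

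*Gluing.* Cover a compact neighborhood of $X$ by finitely many open sets $O_i$, with tame maps $\sigma_i$ satisfying $f_{\sigma_i}\ge c\omega$ on $O_i$. With the partition of Lemma 1, the map $\sum_i\pi_i\sigma_i$ is tame. Its slack is at least $((1-\eta)c-\eta C)\omega$ near $X$, which suffices for small $\eta$.

Finally, $v^\star-g\ge f_\sigma$ for every response map, so the choice $X=N$ gives (3) near $N$. Elsewhere (3) follows from compactness and $X^\star\subseteq N$. □

**Lemma 3 (Certificates with zeros).** *If a polynomial $f$ vanishes on $N$ and satisfies $f\ge c\omega$ on $\Delta$, then $f\in\mathcal C$.*

*Proof.* Let $\zeta$ be orthonormal coordinates for $\xi(\Pi x)$ in the subspace spanned by $\xi(\Delta_0)$. The polynomial $f\circ\Pi$ and its $\zeta$-gradient vanish at $\zeta=0$, while $f-f\circ\Pi$ vanishes when all unused coordinates do. Hence

$$f=\sum_{a\in U}x_ah_a+\zeta^\top Q\zeta$$

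for polynomials $h_a$ and a symmetric polynomial matrix $Q$. Moving from a point of $N$ along $n_a$ shows that $h_a>0$ on $N$. Moving within $\Delta_0$ shows that $Q\succ0$ on $N$.

Put $\omega'=\ell+|\zeta|^2$, fix $R>\max_\Delta\omega'$, and let $\psi=(1-\omega'/R)^k$. Then $1=\psi+\omega'G$, where $G=R^{-1}\sum_{i<k}(1-\omega'/R)^i\ge1/R$. Thus

$$f=\sum_{a\in U}x_a(\psi h_a+Gf)+\zeta^\top(\psi Q+Gf\,\mathrm{Id})\zeta .$$

On a fixed neighborhood of $N$, the scalar coefficients are positive and the matrix is positive definite for every $k\ge1$. Outside it, $Gf$ has a positive lower bound independent of $k$, and $\psi\to0$ uniformly. For large $k$, positivity therefore holds on all of $\Delta$. By (T1), the first sum lies in $\mathcal H$ and the last term lies in $\mathcal Q$. □

If $v_0=v^\star$, then $B$ is empty. Lemma 2 with $X=\Delta$, followed by Lemma 3, proves Theorem 2(i). □

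### A.3 Proof of Theorem 2(ii): the lower bound

By (F2), the strategies in $N$ whose best responses are exactly $\mathcal Y_0$ form a relatively open subset of $N$, contained in $X^\star$. Let $X^\circ$ be its intersection with $\operatorname{ri}\Delta_0$. By (R1), $X^\circ$ is dense in $X^\star$.

For fixed $x$ and $w$, the function $\mathrm{KL}_w(x\|\cdot)$ is continuous with values in $[0,\infty]$. The minimum in the definition of $\kappa$ can therefore be replaced by an infimum over $X^\circ$. Each term of that infimum is finite and continuous in $(x,w)\in\Delta_0\times\Delta(J)$. It follows that on $\Delta_0$ the maximum over $w$ is attained, and $\kappa$ is finite and upper semicontinuous.

In particular $\kappa^\star<\infty$. Taking $w$ uniform and using $N\cap\overline B=\emptyset$ with Pinsker's inequality gives $\kappa^\star>0$.

**Lemma 4 (Change of measure).** *For $x\in\Delta_0$ and $\eta>0$ there are a finite set $F\subseteq X^\circ$ and a constant $C$ such that every test $\phi$ of degree $r\ge1$ satisfies*

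$$\sum_{x'\in F}\phi(x')\ge e^{-r(\kappa(x)+2\eta)}\big(\phi(x)-C/r\big).$$

*Proof.* By compactness of $\Delta(J)$, choose $F$ so that every $w$ has some $x'\in F$ with $\mathrm{KL}_w(x\|x')<\kappa(x)+\eta$.

Let $\theta_\beta,\theta'_\beta\ge0$ be coefficients representing $\phi$ and $1-\phi$ in $\mathcal H_r$. Draw $\beta$ with probability $(\theta_\beta+\theta'_\beta)x^\beta$. For $x'\in F$ and $a\in A_j$, put

$$h_a=\log(x_a/x'_a)-\mathrm{KL}(x_j\|x'_j)$$

if $x_a>0$, and $h_a=0$ otherwise. Then $\sum_{a\in A_j}x_ah_a=0$, so $(x_a(1+th_a))_a$ is a strategy for small $|t|$. Hence $\mathbb E\prod_a(1+th_a)^{\beta_a}=1$. Differentiating twice at $t=0$ gives

$$\mathbb E\langle\beta,h\rangle^2=\mathbb E\sum_a\beta_ah_a^2\le Cr.$$

By Chebyshev's inequality, with probability at least $1-C/r$, every $x'\in F$ satisfies

$$\log\frac{x^\beta}{(x')^\beta}\le\sum_j|\beta_j|\,\mathrm{KL}(x_j\|x'_j)+\eta r,$$

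where $|\beta_j|=\sum_{a\in A_j}\beta_a$. For each such $\beta$, the choice of $F$ gives an $x'$ for which the right side is at most $r(\kappa(x)+2\eta)$. Summing $\theta_\beta(x')^\beta$ over these $\beta$ proves the claim. □

Let $\varphi(y)$ be the average of the coordinates $y_{Ia}$ over the adversary's unused actions. There is at least one, since $B\ne\emptyset$. For a response map $\tau$ of degree $r$, the flow equations express each $1-\tau_{Ia}$ as a sum of entries of $\tau$. So $\phi=\varphi\circ\tau$ is a test of degree $r$.

Fix $x\in B$ and $\eta>0$, and take $F$ from Lemma 4. Checking the vertices of $\mathcal Y$ gives, for all $y\in\mathcal Y$,

$$u(x',y)\ge v^\star+c\varphi(y)\quad(x'\in F),\qquad u(x,y)\ge g_0(x)-C\varphi(y).$$

Suppose $\gamma+f_\tau\ge0$ on $\Delta$. Then $\phi\le C\gamma$ on $F$. Also, either $\gamma\ge(g_0(x)-v^\star)/2$ or $\phi(x)\ge c$. For large $r$ we obtain, by Lemma 4 in the second case,

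$$\gamma\ge c\,e^{-r(\kappa(x)+2\eta)}.$$

The constants do not depend on $\tau$ or on the level. Since $x\in B$ and $\eta$ were arbitrary, $\inf_d\gamma_{d,r}\ge\exp(-\kappa^\star r-o(r))$. A map of degree $r$ is also a map of every higher degree, so $\inf_d\gamma_{d,r}>0$ for every $r$. □

### A.4 Proof of Theorem 2(ii): the upper bound

**Lemma 5 (A block test).** *Let $0<\kappa'<\kappa^\star$ and $\eta>0$. For all large $L$ there is a test $m$ of degree $L$ with $0<m<1$ on $\Delta$, with $m<e^{-\kappa'L}$ on $X^\star$, and with $m>1-\eta$ on $\overline B$.*

*Proof.* Fix $\kappa'<\kappa''<\kappa^\star$. By upper semicontinuity, $\kappa\ge\kappa^\star$ on $\overline B$. For $x^\circ\in\overline B$, choose $w$ with $\min_{x'\in X^\star}\mathrm{KL}_w(x^\circ\|x')>\kappa''$. Mixing in a little of the uniform weights makes $w$ positive. The divergence is jointly lower semicontinuous and $X^\star$ is compact, so the inequality persists on an open neighborhood $O'$ of $x^\circ$.

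Sample $\lceil w_jn\rceil$ actions at each $j$, and raise an alarm if the empirical strategy lies in $O'$. The alarm probability is a test of degree $n+|J|$. Under $x'\in X^\star$, each empirical strategy $z\in O'$ has probability at most

$$\exp\Big(-\sum_j\lceil w_jn\rceil\,\mathrm{KL}(z_j\|x'_j)\Big)\le e^{-\kappa''n},$$

and there are polynomially many of them. On a neighborhood $O$ of $x^\circ$ with $\overline O\subseteq O'$, the alarm probability tends to one uniformly, by Chebyshev's inequality.

Cover $\overline B$ by finitely many such sets $O$, and combine their tests with a fixed partition from Lemma 1 of accuracy $\eta/2$. For large $n$, this gives a test of degree $L=n+O(1)$ that satisfies the last two inequalities. Mixing in a sufficiently small amount of the constant $\frac12$ gives the first. □

Fix $\eta\in(0,\frac14)$, $\kappa'$, $L$ and $m$ as in the lemma, and put $t_0=e^{-\kappa'L}$.

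*Two fixed maps.* The compact set $N\cup\{m\le1-\eta\}$ avoids $\overline B$. By Lemma 2, fix $\sigma$ and $c$ such that $f_\sigma=0$ on $N$, $f_\sigma\ge4c\omega$ near that set, and $v^\star-g\ge4c\omega$ on $\Delta$.

The function $\lambda_0=\max(4c\omega-f_\sigma,0)/\nu$, extended by zero on $N$, is continuous. Choose a polynomial $\lambda$ with $\lambda_0-2c\le\lambda\le\lambda_0-c$ on $\Delta$, and put $\tilde f=f_\sigma+\nu\lambda$. Since $f_\sigma+\nu\lambda_0=\max(f_\sigma,4c\omega)$,

$$2c\omega\le\tilde f\le v^\star-g-c\nu.\tag{5}$$

Also $\tilde f=0$ on $N$, so $\tilde f<v^\star-g$ outside $X^\star$. The compact set $\{m\ge t_0\}$ avoids $X^\star$. Lemma 1 therefore gives a response map $\rho$ with $f_\rho>\tilde f$ on that set.

There is a univariate polynomial $P$, nonnegative on $[t_0,1]$, such that

$$G:=f_\rho-\tilde f-P(m)>0\quad\text{on }\Delta.$$

To see this, choose $\delta\in(0,t_0)$ with $f_\rho-\tilde f\ge3\delta$ on $\{m\ge t_0-\delta\}$. Take the function that equals $\delta$ on $[t_0,1]$, equals a sufficiently negative constant on $[0,t_0-\delta]$, and is linear in between. Let $P$ approximate it within $\delta$. By (T1), $G\in\mathcal Q$.

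*Amplification.* Let $\chi:[0,1]\to[0,1]$ be continuous, zero on $[0,1-2\eta]$ and one on $[1-\eta,1]$. Define

$$\Phi_k(t)=\Big(\sum_{i=0}^k\chi(i/k)\binom ki t^i(1-t)^{k-i}\Big)^2.$$

By Bernstein's approximation theorem, $\Phi_k\to\chi^2$ uniformly on $[0,1]$. On $[0,t_0]$ we have $\Phi_k\le(2t_0^{1-2\eta})^{2k}$. Hence

$$\gamma_k+\Phi_kP\ge0\ \text{ on }[0,1],\qquad\text{where }\ \gamma_k:=(2t_0^{1-2\eta})^{2k}\max_{[0,1]}|P|.$$

The polynomial $\Phi_k(m)$ is a test of degree $2kL$. So

$$\tau=(1-\Phi_k(m))\,\sigma+\Phi_k(m)\,\rho$$

is a response map of degree $2kL+O(1)$. Its slack is $f_\tau=f_\sigma+\Phi_k(m)\big(\nu\lambda+P(m)+G\big)$.

*The certificate.* We have $f_\sigma+\chi(m)^2\nu\lambda\ge2c\omega$ on $\Delta$. Where $m\ge1-\eta$, this is (5). Elsewhere it follows from $f_\sigma\ge4c\omega$ and $\lambda\ge-2c$.

Write $\lambda=\lambda_+-\lambda_-$ with the squares $\lambda_\pm=(\lambda\pm1)^2/4$. For a small fixed $\epsilon>0$, choose a polynomial $\Psi$ with $|\Psi-\chi^2|<\epsilon$ on $[0,1]$. Then

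$$F_0=f_\sigma+\nu\lambda\Psi(m)-\epsilon\nu(\lambda_++\lambda_-)$$

vanishes on $N$ and is at least $c\omega$. By Lemma 3, $F_0\in\mathcal C$, and $F_0$ does not depend on $k$.

For large $k$, the polynomial $E_k=\Phi_k-\Psi$ satisfies $|E_k|\le\epsilon$ on $[0,1]$. Expanding verifies the identity

$$\begin{aligned}\gamma_k+f_\tau={}&F_0+\Phi_k(m)\,G+(\gamma_k+\Phi_kP)(m)\\&+\nu\lambda_+\big(\epsilon+E_k(m)\big)+\nu\lambda_-\big(\epsilon-E_k(m)\big).\end{aligned}$$

The second term is a square times a fixed element of $\mathcal Q$. The last three terms are covered by (T3), since $\nu\lambda_\pm$ are fixed sums of squares. Hence, for some $C_0$ independent of $k$, the map $\tau$ has degree $2kL+C_0$ and $\gamma_k+f_\tau\in\mathcal C_{2kL+C_0}$.

Given a large $r$, take $k=\lfloor(r-C_0)/(2L)\rfloor$. Every admissible level has $2d\ge r$, so $\gamma_{d,r}\le\gamma_k$. Therefore

$$\liminf_{r\to\infty}\ -\frac1r\log\sup_d\gamma_{d,r}\ \ge\ (1-2\eta)\kappa'-\frac{\log2}{L}.$$

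Let $L\to\infty$, then $\eta\to0$ and $\kappa'\to\kappa^\star$. Together with Appendix A.3, this proves Theorem 2(ii). □

### A.5 Proof of Theorem 3

*An exact anchor.* By Lemma 2, choose $\sigma$ and $\delta>0$ with $f_\sigma=0$ on $N$ and $f_\sigma\ge c\omega$ on $\{\nu\le2\delta\}$. By (3) and Lemma 1, choose $\rho$ with $f_\rho>0$ on $\{\nu\ge\delta\}$.

For small $\eta>0$, take a polynomial $h$ such that

- $h>0$ and $\nu^kh<1$ on $\Delta$;
- $h<\eta$ on $\{\nu\le\delta\}$;
- $\nu^kh>1-\eta$ on $\{\nu\ge2\delta\}$.

A continuous function with these properties exists, and close uniform approximation preserves them. Put

$$F=(1-\nu^kh)f_\sigma+\nu^kh\,f_\rho .$$

On $\{\nu\le\delta\}$ we have $F\ge c\omega-C\eta\nu^k$. On $\{\delta\le\nu\le2\delta\}$ both slacks are positive. On $\{\nu\ge2\delta\}$ we have $F\ge f_\rho-C\eta$. So for small $\eta$ there is $c_1>0$ with $F\ge2c_1\omega$ on $\Delta$. Since $F$ vanishes on $N$, Lemma 3 gives $F-c_1\nu\in\mathcal C$.

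*Moving the anchor.* Let $\hat\xi=\xi(\hat x)$ and $t=|\hat\xi|$. The polynomial $\hat\nu=|\xi-\hat\xi|^2$ is a sum of anchored generators. Put

$$\tau=(1-\hat\nu^kh)\,\sigma+\hat\nu^kh\,\rho.$$

By (T1), $h\in\mathcal H$, and $1-\nu^kh$ is a positive constant plus an element of $\mathcal H$. By (T2), $1-\hat\nu^kh$ therefore lies in $\mathcal H$, with bounded degree, for all small $t$. So $\tau$ is an anchored response map of bounded degree.

Its slack satisfies $f_\tau-F=(\hat\nu^k-\nu^k)\,h\,(f_\rho-f_\sigma)$. The first factor is a form of degree $2k$ in $(\xi,\hat\xi)$, and each of its monomials contains a coordinate of $\hat\xi$. Its terms of degree zero, one, and at least two in $\xi$ thus have coefficients $O(t^{2k})$, $O(t^{2k-1})$ and $O(t)$, respectively.

Adjoin a constant coordinate $\xi_0=Mt^k$, with $M\ge1$. For $t\le1$ we can then write

$$f_\tau-F=\sum_{a,b}\xi_a\xi_bR_{ab},\qquad\|R_{ab}\|_1\le C(M^{-2}+t),$$

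where the indices include $0$ and the $R_{ab}$ have bounded degree. Put $\epsilon=2\max_{a,b}\|R_{ab}\|_1$. By (T2), each polynomial

$$\xi_a\xi_bR_{ab}+\tfrac\epsilon2(\xi_a^2+\xi_b^2)=\tfrac14(\epsilon+R_{ab})(\xi_a+\xi_b)^2+\tfrac14(\epsilon-R_{ab})(\xi_a-\xi_b)^2$$

lies in $\mathcal Q$ with bounded degree.

Fix $M$ large and $t_1>0$ small. For $t\le t_1$, summing over $a,b$ gives $f_\tau-F+c_1(\xi_0^2+\nu)\in\mathcal Q$. Adding $F-c_1\nu$ yields

$$c_1M^2t^{2k}+f_\tau\in\mathcal C,$$

with degree bounded independently of $\hat x$. By (3), $t^2\le C(v^\star-g(\hat x))$, which proves the upper bound for $t\le t_1$.

For $t>t_1$, (3) bounds the true gap away from zero, while a constant plan and (T2) give a bounded excess. Enlarging $C$ covers this case. Finally, $\hat\gamma_{d,r}(\hat x)\ge0$ because every map into $\mathcal Y$ has nonpositive slack on $X^\star$. □
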